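# Smoothed Complexity of Homotopy Methods for $\ell_1$-Minimization with $\ell_\infty$-Constraints and for the Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method $\ell_1$-Houdini of Brauer, Lorenz and Tillmann computes the exact solution path of $\ell_1$-minimization with $\ell_\infty$-constraints. It is known to terminate, and in experiments it is fast when the solutions are sparse. We prove that this behavior is typical near every instance. If arbitrary bounded data with $m$ rows and $n$ columns are perturbed by Gaussian noise of standard deviation $\sigma$, then the expected number of iterations with at most $k$ nonzero variables is at most $\operatorname{poly}(k,\log(mn/\sigma))/\sigma$. Both dimensions enter only logarithmically, and the exponent of $\sigma$ is optimal.

For the Dantzig selector we perturb only the design and the response, so the constraint matrix remains a Gram matrix, possibly of low rank. We show that the entire path has polynomial smoothed complexity, with a bound that is polylogarithmic in the number of variables. Neither result assumes incoherence or a restricted isometry property.

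## 1 Introduction

Several problems in sparse reconstruction have the form
$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{s.t.}\quad\|Ax-b\|_\infty\le\delta \tag{P$_\delta$}$$
with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The best known is the Dantzig selector [5] for a design $X\in\mathbb R^{N\times n}$ and a response $z\in\mathbb R^N$,
$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{s.t.}\quad\|X^\top(Xx-z)\|_\infty\le\delta. \tag{DS$_\delta$}$$

Brauer, Lorenz and Tillmann [4] introduced $\ell_1$-Houdini, which follows the solutions of (P$_\delta$) as $\delta$ decreases. They proved finite termination and found the method particularly effective for sparse solutions. Sparsity makes each iteration cheap. It does not obviously make the iterations few, since there can be $(mn)^{\Theta(k)}$ pairs of supports and active sets of size $k$.

We bound the number of iterations in the smoothed model of Spielman and Teng [17]. Below, barred data are arbitrary with entries in $[-1,1]$, the entries of $G$ and $g$ are independent standard Gaussians, and $0<\sigma\le1$.

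- **Model I:** $A=\bar A+\sigma G$ and $b=\bar b+\sigma g$. Let $L=\log(4mn/\sigma)$. For $n\ge CkL$ and $\sigma\le(kL)^{-1/2}$, the expected number of iterations with at most $k$ nonzero variables is
$$O\big((kL)^{7/4}/\sigma\big).$$
A bound with a larger power of $kL$ holds without these restrictions (Theorem 3.4). For fixed $k$ and $\sigma$, the path is thus followed exactly up to sparsity $k$ with $(m+n)\operatorname{polylog}(mn)$ expected operations. The factor $1/\sigma$ is optimal up to logarithms (Proposition 5.1).

- **Model II:** $A=X^\top X$ and $b=X^\top z$, where $X=\bar X+\sigma G$, $z=\bar z+\sigma g$ and $N\ge2$. For $n\ge2N$, the expected number of iterations on the *entire* path is
$$(N\log n/\sigma)^{O(1)}.$$
For all other $n$, a polynomial bound holds with high probability (Theorem 4.5).

Section 2 reduces the count to the probability of near-degeneracy at a fixed parameter value. Sections 3 and 4 estimate this probability in the two models. Section 5 treats running time and the lower bound, and Section 6 lists open questions.

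### 1.1 Related Work

#### 1.1.1 Smoothed Analysis of the Simplex Method

The shadow bound of [17] was improved in [18,6,9], among others. Consider a linear program with $d$ variables and $m$ independently perturbed constraints whose means have Euclidean norm at most one. For a fixed shadow plane, Huiberts, Lee and Zhang [9] obtain $O(\sigma^{-3/2}d^{13/4}\log^{7/4}m)$. Bach and Huiberts [2] reach $O(\sigma^{-1/2}d^{11/4}\log^{7/4}m)$ by randomizing the plane, which is not possible when a prescribed solution path is wanted.

These bounds grow polynomially with the number of variables, however sparse the solutions are. They also need independent noise in the constraint matrix. In Model II, that matrix is symmetric and has rank at most $N$.

We borrow several ideas from this literature. Shifting right-hand sides to create slack goes back to Kelner and Spielman [11]. Changes of variables with determinant weights, and the comparison of densities under small shifts, are used in [17,6]. Lemma 2.4 is an infinitesimal form of the trade-off between edge lengths and exterior angles in [9,2].

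#### 1.1.2 Dantzig Selector and Lasso Paths

Path-following methods for (DS$_\delta$) appear in [1,10], and the parametric simplex method is studied in [14]. The path is almost surely unique in our models, so our bounds apply to any method that takes one step per linear piece. Pang et al. [14] give conditions under which the iterates remain sparse. Friedlander and Saunders [8] observed that simplex iteration counts for (DS$_\delta$) can far exceed the sparsity.

The Lasso path is exponentially long in the worst case [13] and short under incoherence [7]. Its smoothed complexity is polynomial, as shown by Li and Singer [12] and, in expectation for tall designs, by Sharma [16]. The Lasso inverts only principal submatrices $X_J^\top X_J$. The Dantzig selector inverts $X_I^\top X_J$ with $I\ne J$, which can be nearly singular even for a nearly orthogonal design. We know of no earlier smoothed bound for its path.

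### 1.2 Notation

As in [4], $a_i^\top$ and $A_j$ are the rows and columns of $A$, the submatrix with rows $I$ and columns $J$ is $A^I_J$, and $\operatorname{Sign}$ is the subdifferential of $\|\cdot\|_1$. For a primal vector $x$, a dual vector $y$ and a bound $\delta$, put
$$J_P=\operatorname{supp}x,\quad I_P=\{i:|a_i^\top x-b_i|=\delta\},\quad I_D=\operatorname{supp}y,\quad J_D=\{j:|A_j^\top y|=1\}.$$

We write $t=\|x\|_1$ and $\tau=\|y\|_1$, and $t_{\max}$ is the supremum of $t$ on the path. The Euclidean and spectral norms are both $\|\cdot\|$, and $\|A\|_{\max}=\max|A_{ij}|$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

We use the following result of Sankar, Spielman and Teng [15]. If $B$ is a fixed $\ell\times\ell$ matrix plus independent $N(0,\sigma^2)$ noise, then
$$\mathbb P(\|B^{-1}\|\ge u)\le 2.35\sqrt\ell/(u\sigma)\qquad(u>0). \tag{1}$$

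## 2 Counting Break Points

### 2.1 Optimality Conditions and Segments

Call $(x,y,\delta)$ an *optimal triple* if $\delta>0$, $y\neq0$ and
$$-A^\top y\in\operatorname{Sign}(x),\qquad Ax-b\in\delta\operatorname{Sign}(y).$$
Then $x$ solves (P$_\delta$), and $t+\delta\tau=-b^\top y$.

An iteration of $\ell_1$-Houdini first maximizes $\tau$ with $(x,\delta)$ fixed. It then minimizes $\delta$ with $y$ fixed, which strictly decreases $\delta$ [4, Sect. 2.5]. We let the method run through all feasible $\delta>0$. Let $T$ be the number of iterations, and $T_k$ the number of those with $|I_D|\le k$.

A *type* consists of index sets $I,J$ and signs $s\in\{\pm1\}^I$, $r\in\{\pm1\}^J$. It is *primal* if $|I|=|J|$, and then we put $M=A_J^I$. It is *dual* if $|I|=|J|+1$, and then $M=[A^I_J\ \ s]$. In Model II we also require $|I|\le N$.

**Lemma 2.1.** *In both models, almost surely, all matrices $M$ are nonsingular and every optimal triple satisfies*
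$$|J_P|\le|J_D|\le|I_D|\le|I_P|\le|J_P|+1. \tag{2}$$
*In Model II, moreover, $|I_P|\le N$.*

*Proof.* Consider the square matrices of the forms
$$A^I_J,\qquad [A^I_J\ \ s],\qquad [A^I_J\ \ b_I\ \ s],\qquad [(A^I_J)^\top\ \ r].$$
In Model I their determinants are nonzero polynomials in the data.

The same holds in Model II for orders up to $N$. For the first three forms, take the $X_i$, $i\in I$, to be distinct coordinate vectors. Take the $X_j$, $j\in J\setminus I$, and $z$ if it occurs, to be distinct members of $\{X_i:i\in I\setminus J\}$. The determinant is then $\pm1$. The fourth form follows by symmetry. Also, almost surely no $N+1$ distinct columns of $X$, with any signs, lie on an affine hyperplane. Hence $|I_P|,|J_D|\le N$.

Nonsingularity of the third form excludes $|I_P|\ge|J_P|+2$, and that of the fourth excludes $|J_D|>|I_D|$. Finally, $J_P\subseteq J_D$ and $I_D\subseteq I_P$. ∎

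The *segment* of a type is the set of optimal triples with $I_P=I_D=I$, $J_P=J_D=J$, $\operatorname{sign}y_I=s$ and $\operatorname{sign}x_J=r$. It is an open, possibly empty, interval of the line
$$A^I_Jx_J-\delta s=b_I,\qquad (A^I_J)^\top y_I=-r,\qquad s^\top y_I=\tau. \tag{3}$$
A primal line is parametrized by $\delta$ and has constant $y$. A dual line is parametrized by $\tau$ and has constant $(x,\delta)$.

**Lemma 2.2.** *Each value of $\delta$ occurs on at most one primal segment, and each value of $\tau$ on at most one dual segment. For $F\ge0$,*
$$\int_{\rm primal}\tau F(t)\,d\delta\le\int_0^{t_{\max}}F(t)\,dt,\qquad\int_{{\rm dual},\,J\ne\emptyset}\frac{1+t}{\tau^2}\,d\tau\le\|A\|_{\max}+\|b\|_\infty .$$

*Proof.* Any primal solution of a linear program is complementary to any dual solution. So if a triple lies on a primal segment, every optimal triple with the same $\delta$ solves the same nonsingular system (3). For dual segments, apply this argument to $\min\{\|x\|_1+\tau\delta:\|Ax-b\|_\infty\le\delta\}$.

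The optimal value $t$ is monotone in $\delta$, with $dt/d\delta=-\tau$. This gives the first bound. For the second, let $\psi(\gamma)=\min_x(\gamma\|x\|_1+\|Ax-b\|_\infty)$. This function is concave and nondecreasing, takes values in $[0,\|b\|_\infty]$, and has derivative $t$ at $\gamma=1/\tau$. Moreover, $\gamma\le\|A\|_{\max}$ when $J\neq\emptyset$. ∎

### 2.2 A Link Between Primal and Dual Segments

An optimal triple that lies on no segment is a *corner*. By (2), a corner has $|I_D|=|J_D|$, so it lies on the primal line of $(I,J)=(I_D,J_D)$. There are two kinds of corners, each with a *primal gap* $\gamma_P$ and a *dual gap* $\gamma_D$.

- At a *row corner*, $I_P=I\cup\{i\}$ and $J_P=J$. The corner lies on the dual line of $(I\cup\{i\},J)$. Its gaps are $\gamma_P=\delta-s_i(a_i^\top x-b_i)$ and $\gamma_D=s_iy_i$.
- At a *column corner*, $I_P=I$ and $J_P=J\setminus\{j\}$. The corner lies on the dual line of $(I,J\setminus\{j\})$. Its gaps are $\gamma_P=r_jx_j$ and $\gamma_D=1+r_jA_j^\top y$.

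Both gaps vanish at the corner, and all other inequalities defining the two segments are strict there.

**Lemma 2.3.** *At every corner, the derivatives along the two lines satisfy*
$$\frac{d\gamma_P}{d\delta}\cdot\frac{d\gamma_D}{d\tau}=1.$$
*In particular, the corner is an endpoint of both segments.*

*Proof.* Let $\dot x=dx/d\delta$ on the primal line and $\dot y=dy/d\tau$ on the dual line. Then $A^I\dot x=s_I$ and $s^\top\dot y=1$. At a row corner, $A_J^\top\dot y=0$, so
$$0=\dot y^\top A\dot x=1-s_i\dot y_i\,(1-s_ia_i^\top\dot x).$$
At a column corner, $1=\dot y^\top A\dot x=\dot x_j\,A_j^\top\dot y$. ∎

A primal type and its vector $y$ determine each other. Hence each iteration traverses one primal segment, on which $x$ has $|I_D|$ nonzero entries. Different iterations traverse different segments. It therefore suffices to count the upper endpoints of primal segments, which we call *starting corners*.

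Only the first starting corner lies on a dual line with $J=\emptyset$. We discard this corner, and assume $J\ne\emptyset$ for all types from now on.

### 2.3 Two Counting Tools

A *state* consists of data together with a triple on one of their segments. For a set $E$ of states, let $\mu(E)$ be its expected length, measured in $\delta$ on primal segments and in $\tau$ on dual segments. For a fixed type, $\mu$ has density $\varphi$ in the variables (data, parameter), where $\varphi$ is the Gaussian density of the data. We write $\mu[W;E]=\int_EW\,d\mu$.

Lemma 2.3 says that a corner approached quickly on one side is approached slowly on the other. We can therefore count corners without bounding $M^{-1}$.

**Lemma 2.4.** *Let $\mathcal C$ be a random set of corners. Let $\mathcal G_P,\mathcal G_D$ be sets of states, and let $u_P,u_D,W_P,W_D$ be nonnegative functions of the state. Suppose that sufficiently near each corner of $\mathcal C$:*

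1. *its primal segment lies in $\mathcal G_P$ and satisfies $u_P\le f_P\gamma_P$;*
2. *its dual segment lies in $\mathcal G_D$ and satisfies $u_D\le f_D\gamma_D$.*

*Here $f_P,f_D,W_P,W_D$ are assumed to have positive finite limits at the corner, with $f_Pf_D\le\Lambda W_PW_D$. If, for all $\eta>0$,*
$$\mu[W_P;\mathcal G_P,u_P<\eta]\le D_P\eta\quad\text{and}\quad\mu[W_D;\mathcal G_D,u_D<\eta]\le D_D\eta,$$
*then $\mathbb E|\mathcal C|\le\sqrt{\Lambda D_PD_D}$.*

*Proof.* At a corner put $\chi=|d\gamma_P/d\delta|$, $\alpha_P=W_P/(f_P\chi)$ and $\alpha_D=W_D\chi/f_D$. As $\eta\to0$, the part of $\{u_P<\eta\}$ next to this corner has weighted length at least $(\alpha_P-o(1))\eta$. There are finitely many corners, so Fatou's lemma gives $\mathbb E\sum_{\mathcal C}\alpha_P\le D_P$. By Lemma 2.3, likewise $\mathbb E\sum_{\mathcal C}\alpha_D\le D_D$. Since $\alpha_P\alpha_D\ge1/\Lambda$, the Cauchy–Schwarz inequality finishes the proof. ∎

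We call $u_P$ and $u_D$ *margins*. To show that a margin is rarely small, we deform the data so that it grows.

**Lemma 2.5.** *Let $\nu$ be a $\sigma$-finite measure. Suppose that $\Phi_h$ maps $E$ into $\mathcal G\cap\{h\le u<h+\eta\}$ for $0\le h\le h_0$, and that*
$$\int_0^{h_0}\nu(\Phi_hE)\,dh\ge c_0h_0\,\nu(E).$$
*Then $\nu(E)\le\eta\,\nu(\mathcal G)/(c_0h_0)$.*

*Proof.* By Fubini's theorem, the integral is at most $\eta\,\nu(\mathcal G)$. ∎

We apply this with $E\subseteq\{0\le u<\eta\}$ and with maps that send $u$ to $u+h$ or to $(1-h)u+h$.

## 3 Perturbed Matrices

Consider Model I and fix $1\le k\le\min(m,n)$. All types in this section have $|J|\le k$. Scaling $(A,b)$ does not change $T_k$. So we keep the value of $L$ and replace $\sigma$ by $\min(\sigma,(kL)^{-1/2})$. We then have $\sigma\sqrt{kL}\le1$ and $\log(1/\sigma)\le L$.

Let $B$ be the leading square block of $A$, of order $\ell=\min(m,n)$. If $m\le n$, then $t_{\max}\le\|B^{-1}b\|_1$. If $m>n$, then $\|Bx\|_\infty\le2\|b\|_\infty$ along the path. In both cases $t_{\max}\le2\ell\|B^{-1}\|\|b\|_\infty$. Now (1) and Gaussian tail bounds give
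$$\mathbb E\log(1+t_{\max})\le CL,\qquad\mathbb E\sqrt{1+t_{\max}}\le Cn^{3/4}\sigma^{-1/2},\qquad\mathbb E(\|A\|_{\max}+\|b\|_\infty)\le C. \tag{4}$$

Fix a sufficiently large absolute constant $C_1$.

### 3.1 Primal Segments

A primal state is *good* if $\|A\|_{\max}\le C_1$ and $\|g_I\|\le C_1\sqrt{kL}$. Its margins are
$$u_1=\min_{i\notin I}(\delta-|a_i^\top x-b_i|),\qquad u_2=\min_{j\in J}|x_j|.$$

**Lemma 3.1.** *Let $F(t)$ be $(1+t)^{-1}$ or $(1+t)^{-1/2}$, and put $\Theta=\mathbb E\int_0^{t_{\max}}F$. Then*
$$\mu[\tau F(t);\text{good},u_1<\eta]\le\frac{Ck\sqrt L\,\Theta}{\sigma}\eta,\qquad\mu[\tau F(t);\text{good},u_2<\eta]\le\frac{Ck^2\sqrt L\,\Theta}{\sigma}\eta.$$

*Proof.* For $u_1$, replace $(b_I,\delta)$ by $(b_I-hs,\delta+h)$. This preserves $x$, $y$ and the type, and it adds $h$ to every inactive slack. It changes $\log\varphi$ by at most $\|g_I\|\sqrt k\,h/\sigma+kh^2/\sigma^2$, which is bounded for $h\le\sigma/(k\sqrt L)$. Apply Lemma 2.5, noting that the total weighted mass is at most $\Theta$ by Lemma 2.2.

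For $u_2$, use
$$x_J\mapsto x_J+hr,\qquad\delta\mapsto\delta+C_1kh,\qquad b_I\mapsto b_I+hA^I_Jr-C_1khs.$$
For fixed $A$ this is a translation of $(b,\delta)$. No inactive slack decreases, so the type is preserved. For $h\le\sigma/(k^2\sqrt L)$, both $\varphi$ and $F(t)$ change by bounded factors. Apply Lemma 2.5 again. ∎

### 3.2 Dual Segments

For a dual type, the triple is determined by $\tau$ and the block $[A^I_J\ \ b_I]$. Given these, the numbers $A_j^\top y$, $j\notin J$, are independent Gaussians with standard deviation
$$\varsigma=\sigma\|y\|\ge\sigma\tau/\sqrt{k+1}.$$
For a standard Gaussian $Z$, put
$$H(\alpha,\varsigma,\theta)=-\log\mathbb P(|\alpha+\varsigma Z|\le\theta),\qquad S(y,\theta)=1+\sum_{j\notin J}H(\bar A_j^\top y,\varsigma,\theta).$$
Integrating out $A_{J^c}$ multiplies the density of $\mu$ by $\exp(1-S(y,1))$. Lemma A.1 in the appendix and $ne^{-L}\le1$ give
$$|d\log S|\le CL\left(\frac{\|dy\|_1}{\varsigma}+\frac{|d\theta|}{\min(\varsigma,\theta)}\right). \tag{5}$$

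A dual state is *good* if
$$\|[G^I_J\ \ g_I]\|\le C_1\sqrt{kL},\qquad S(y,1)\le C_1kL,\qquad|\log\tau|\le C_1kL.$$
These conditions do not involve the noise in $A_{J^c}$. The margins are
$$u_3=\frac{|I|}{\tau}\min_{i\in I}|y_i|,\qquad u_4=\min_{j\notin J}(1-|A_j^\top y|).$$

**Lemma 3.2.** *With $W=(1+t)/\tau^2$,*
$$\mu[W;\text{good},u_3<\eta]\le Ck^{3/2}L^2\eta/\sigma, \tag{6}$$
$$\mu[W;\text{good},\varsigma<1,u_4/\tau<\eta]\le Ck^{3/2}L^2\eta/\sigma, \tag{7}$$
$$\mu[\sqrt{1+t}/\tau;\text{good},\varsigma>\tfrac12,u_4<\eta]\le Ck^2L^3\eta\;\mathbb E\sqrt{1+t_{\max}}. \tag{8}$$

*Proof.* The total $W$-mass of the dual states is at most $C$, by Lemma 2.2 and (4).

For (6), integrate out $A_{J^c}$, keep $\tau$ fixed, and write $Q=[A^I_J\ \ b_I]$. Set
$$y_I'=(1-h)y_I+h\tau s/|I|,\qquad Q'=Q-s\,(y_I'-y_I)^\top Q/\tau .$$
Since $s^\top(y_I'-y_I)=0$, the equations (3) hold with the same $(x,\delta)$. The margin becomes $(1-h)u_3+h$.

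To compute the Jacobian, write $Q=Q^\perp+s\,(\zeta^\top,\zeta_0)$ with $s^\top Q^\perp=0$. The map fixes $Q^\perp$. Given $Q^\perp$, the equations (3) define an affine bijection between $\zeta\in\mathbb R^J$ and $\{y_I:s^\top y_I=\tau\}$. The coordinate $\zeta_0$ is translated by a function of $(Q^\perp,\zeta)$. So the map is injective, with Jacobian $(1-h)^{|J|}$.

The matrix $Q'-Q$ has rank one and entries of size at most $Ch$. Hence $\log\varphi$ changes by at most $Ck^{3/2}\sqrt L\,h/\sigma+C(kh/\sigma)^2$. By (5), $|d\log S/dh|\le CL\sqrt k/\sigma$. For $h\le c_0\sigma/(k^{3/2}L^2)$, both $\log\varphi$ and $S$ therefore change by a bounded amount. Lemma 2.5 gives (6).

Next, condition on the type, on $\tau$ and on all data except $A_{J^c}$. For a good state, the conditional probability of $u_4<\eta$ given $u_4>0$ is
$$1-e^{S(y,1)-S(y,1-\eta)}\le CkL^2\eta/\min(\varsigma,1).$$
This follows by integrating (5) when the right side is below one, and is trivial otherwise. Replacing $\eta$ by $\eta\tau$ yields (7). For (8), note that $\int d\tau/\tau\le CkL$ over the good range of $\tau$. ∎

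### 3.3 The Expected Number of Iterations

Call a corner *good* if both of its segments are good near it.

**Lemma 3.3.** *The expected number of starting corners with $|I_D|\le k$ that are not good is at most $3$.*

*Proof.* There are at most $K=(9mn)^k$ primal types of size at most $k$. With probability at least $1-1/K$, every submatrix of $[G\ g]$ with at most $k+1$ rows and columns has norm at most $C\sqrt{kL}$. In particular, $\|A\|_{\max}\le C$ and $\tau\ge1/C$.

At a corner, $\tau\le k\|(A^I_J)^{-1}\|$ for its primal type. By (1), all these numbers are at most $e^{CkL}$ with probability at least $1-1/K$. Each of these two exceptional events contributes at most one corner in expectation.

For a primal type, $y$ depends only on $A^I_J$. Given that block, the segment is nonempty with probability at most $\exp(1-S(y,1))$. So the primal types with $S>1+\log K$ also contribute at most one corner in expectation.

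At a row corner, the dual type has the same value of $S$. At a column corner it has one more summand, belonging to an index $j$ with $|A_j^\top y|=1$. The corresponding interval for $Z$ has length $2/\varsigma\ge e^{-CkL}$. One of its endpoints is $G_j^\top y/\|y\|$, of size at most $C\sqrt{kL}$. This summand is therefore at most $CkL$. The claim follows by continuity if $C_1$ is large enough. ∎

**Theorem 3.4.** *In Model I, let $1\le k\le\min(m,n)$, $0<\sigma\le1$ and $L=\log(4mn/\sigma)$. If $n\ge CkL$, then*
$$\mathbb E\,T_k\le C\,(kL)^{7/4}\left(\frac1\sigma+\sqrt{kL}\right).$$
*For arbitrary $n$, the same bound holds with $11/4$ in place of $7/4$.*

*Proof.* The term $\sqrt{kL}$ accounts for the rescaling of $\sigma$. We count the good corners with Lemma 2.4, using Lemmas 3.1 and 3.2 and the bounds (4). Take $W_P=\tau/(1+t)$ and $W_D=(1+t)/\tau^2$, so that $W_PW_D=1/\tau$.

For row corners, use the margins $u_1,u_3$ and $\Lambda=k+1$. Their expected number is at most
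$$C\sqrt{k\cdot\frac{kL^{3/2}}\sigma\cdot\frac{k^{3/2}L^2}\sigma}=\frac{C(kL)^{7/4}}\sigma .$$
For column corners with $\varsigma<1$, the margins $u_2,u_4/\tau$ and $\Lambda=1$ give the same bound.

If $\varsigma\ge1$, every summand of $S$ exceeds $1/3$. So good column corners with $\varsigma\ge1$ exist only if $n<CkL$. In that case take $W_P=\tau/\sqrt{1+t}$, $W_D=1/W_P$, the margins $u_2,u_4$ and $\Lambda=1$. By (8), their expected number is at most
$$Ck^2L^{7/4}\sigma^{-1/2}\,\mathbb E\sqrt{1+t_{\max}}\le C(kL)^{11/4}/\sigma .$$
Lemma 3.3 accounts for the remaining starting corners. ∎

## 4 The Dantzig Selector

We turn to Model II. The deformations of Section 3 destroy the Gram structure, so we need ones that act on $X$ and $z$. Put
$$w=Xy,\qquad\rho=(Xx-z)/\delta,\qquad a=\|w\|,\qquad\beta=\operatorname{dist}(\rho,\mathbb Rw).$$
Every state and corner under consideration satisfies
$$\|X^\top w\|_\infty=\|X^\top\rho\|_\infty=1,\qquad\tau=\rho^\top w,\qquad t\le\|z\|\,\|w\|. \tag{9}$$
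The main difficulty is that each column of $X$ controls both a primal and a dual constraint. When $\beta$ is small, these two constraints cannot be moved separately at small cost.

### 4.1 Coordinates for a Type

Fix a type, put $U=I\cup J$, and extend $s$ by zeros to $\mathbb R^U$. We regard $x$ and $y$ as vectors in $\mathbb R^U$. Consider the states with $\beta>0$, and define
$$\hat y=y/\tau,\qquad c=X_U^\top\rho,\qquad d=X_U^\top w,\qquad q=\hat y^\top d=a^2/\tau .$$
Then $c_I=s_I$ and $d_J=-r$. There are orthonormal vectors $\hat w,v$ with
$$w=a\hat w,\qquad\rho=w/q+\beta v.$$
The data can be recovered as
$$X_U=\frac{\hat w\,d^\top}{a}+v\,p^\top+Y(\mathrm{Id}-\hat y s^\top),\qquad p=\frac{c-d/q}{\beta},\qquad z=X_Ux-\delta\rho. \tag{10}$$
Here $Y$ is the unique matrix satisfying (10) with $Ys=0$ and with columns orthogonal to $\hat w$ and $v$.

Conversely, when $\det M\ne0$, formula (10) defines a state of the given type exactly if:

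- $a,\beta,\delta,q>0$;
- $x_J$ and $\hat y_I$ have the prescribed signs;
- the entries of $c_{U\setminus I}$, $d_{U\setminus J}$, $X_{U^c}^\top\rho$ and $X_{U^c}^\top w$ lie in $(-1,1)$.

**Lemma 4.1.** *Conditionally on $(\hat w,v,Y,X_{U^c})$, the density of $\mu$ in the coordinates $(a,\beta,\delta,x_J,\hat y_I,c_{U\setminus I},d_{U\setminus J})$, where $s^\top\hat y=1$, is proportional to*
$$\varphi(X,z)\,(\det M)^2\;\delta^{N-|I|}\,(a\beta)^{N-1-|U|}\,\tau^{|I|+1-N}q^{-1}. \tag{11}$$

*Proof.* Write $\mathbf D$ for the Dirac mass at the origin. Each use of it abbreviates a change of variables in which its argument replaces equally many coordinates.

Add the unknowns $\tilde\rho=Xx-z$ and $w=Xy$ to (3). For fixed data and parameter, the resulting linear system has determinant $\pm(\det M)^2$. For both kinds of types, $d\mu$ therefore equals
$$\varphi\,(\det M)^2\,\mathbf D(Xx-z-\tilde\rho)\,\mathbf D(Xy-w)\,\mathbf D(X_I^\top\tilde\rho-\delta s_I)\,\mathbf D(X_J^\top w+r)\;dX\,dz\,dx_J\,dy_I\,d\tilde\rho\,dw\,d\delta .$$
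Integrate out $z$. The substitution $\tilde\rho=\delta\rho$ contributes $\delta^{N-|I|}$, and $y=\tau\hat y$ contributes a constant times $\tau^{|I|-1}$.

Split $X_U$ into its part in the plane of $\rho,w$ and the remainder $X^\perp$. Replacing the planar part by $(c,d)$ contributes $(a\beta)^{-|U|}$. The last two Dirac masses then fix $c_I$ and $d_J$, and
$$\mathbf D(Xy-w)=a\beta\;\mathbf D(\tau-\rho^\top w)\,\mathbf D(\tau q-a^2)\;\tau^{2-N}\mathbf D(X^\perp\hat y).$$
Since $s^\top\hat y=1$, the measure $\mathbf D(X^\perp\hat y)\,dX^\perp$ is a constant multiple of $dY$. Integrating out $\rho^\top\hat w$ and $\tau$ contributes $(aq)^{-1}$. Polar coordinates for $w$ and for $\beta v\in w^\perp$ contribute $a^{N-1}\beta^{N-2}$. The product of these factors is (11). ∎

### 4.2 Deformations of the Design

Let $R\ge\max(N,1/\sigma)$. A state or corner is *$R$-regular* if $z$, $w$, $\rho$ and all columns of $X$ have norm less than $R$. Let $\mathcal R_R$ be the set of $R$-regular states with $\beta>0$. By (9) and $\delta\le\|b\|_\infty$, these states satisfy
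$$t,\tau,\delta\le R^2,\qquad\beta<R,\qquad a\ge R^{-1},\qquad\tau\ge R^{-2},\qquad R^{-4}\le q\le1. \tag{12}$$
Also $\|p\|_\infty<R$, because $p=X_U^\top v$.

We first describe the states with $\beta<1/(8R)$. From $\|c-d/q\|_\infty\le R\beta$ and $\|c\|_\infty=\|d\|_\infty=1$ we get
$$1/q-1\le R\beta,\qquad\|c-d\|_\infty\le2R\beta. \tag{13}$$
So there is a vector $\epsilon\in\{\pm1\}^U$ with $\epsilon_I=s_I$ and $\epsilon_J=-r$, and both $c$ and $d$ are within $2R\beta$ of $\epsilon$. Moreover,
$$|I\cap J|\le N-1. \tag{14}$$
Otherwise $I=J$ has $N$ elements, $X_U$ is invertible and $c=d$. This would give $\rho=w$ and $\beta=0$.

We now define four deformations $\Phi_h$. Each first makes the change listed below and then multiplies $a$ and $\beta$ by $1-\kappa h$. All other coordinates of Lemma 4.1 stay fixed.

**(a)** There is no first change, and $\kappa=1$.

**(b)** Replace $x_J$ by $x_J+hr$, and $\hat y$ by $(1-h)\hat y+hs/|I|$.

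**(c)** On states with $\beta_0\le\beta<2\beta_0$, multiply $c_{U\setminus I}$ and $d_{U\setminus J}$ by $1-h$.

**(d)** On states with $\beta<\beta_0\le1/(8R)$, multiply $c-\epsilon$, $d-\epsilon$ and $\beta$ by $\lambda=1+h/\beta_0$.

**Lemma 4.2.** *There are absolute constants $C_2,C_3$ with the following property. Take $\kappa=R^{C_2}$ in (b)–(d). Take $h_0=R^{-C_3}\beta_0$ in (c), and $h_0=R^{-C_3}$ otherwise. Then for $h\le h_0$, each deformation maps its domain in $\mathcal R_R$ injectively into $\mathcal R_{2R}$, up to null sets. For every measurable subset $E$ of that domain,*
$$\int_{h_0/2}^{h_0}\mu(\Phi_hE)\,dh\ge c_0h_0\,\mu(E).$$
*In case (d), the right side may be multiplied by $h_0/\beta_0$. The same holds with the weight $\delta^{-1/2}$ and, in cases (a)–(c), with an additional weight $\beta^{\pm1/2}$.*

*Proof.* **Size of the change.** Primes denote values after the first change. By (12) and (13), each of $x,\hat y,c,d,q,\beta$ moves by at most $R^Ch$, and hence so does $\rho$. In case (c), $p$ moves by at most $R^Ch/\beta_0$.

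In cases (b) and (d), $p$ moves by at most $R^Ch$, despite the division by $\beta$ in its definition. In (b) this follows from $(s/|I|-\hat y)^\top c=0$, which gives
$$q'-q=h\,(s/|I|-\hat y)^\top(d-qc)=-hq\beta\,(s/|I|-\hat y)^\top p .$$
In (d) we have $q'-1=\lambda(q-1)$, and expanding $q'c'-d'$ gives
$$q'p'=qp+(\lambda-1)(q-1)(c-\epsilon)/\beta . \tag{15}$$
By (13), the entries of the last term are at most $2R^2h$ in size.

The final multiplication divides the first two terms of $X_U$ in (10) by $1-\kappa h$. So once $C_2$ is fixed, a large $C_3$ makes the total change of $X_U,z,w,\rho$ smaller than any prescribed negative power of $R$.

**Feasibility.** The signs and the inequalities indexed by $U$ are preserved by construction. For $j\notin U$, the number $|X_j^\top w|$ does not increase. The number $|X_j^\top\rho|$ is multiplied by $1-h$ in case (a). In the other cases its new value is less than $(1-\kappa h)(1+R^Ch)$, which is at most one if $C_2$ is large. Thus the type is preserved. On each type the deformation is an invertible affine map of the coordinates, so it is injective.

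**The factors other than $\det M$.** Only $X_U$ and $z$ move. They lie within $R^C$ of their means, and $\sigma\ge1/R$. So $\varphi$ changes by a factor of at most two. In cases (a)–(c), the Jacobian and the powers in (11) also contribute bounded factors. In case (d) they contribute, up to a bounded factor,
$$\lambda^{1+|U\setminus I|+|U\setminus J|}\cdot\lambda^{N-1-|U|}=\lambda^{N-|I\cap J|}.$$
By (14), this is at least $h_0/(2\beta_0)$ for $h\ge h_0/2$.

**The determinant.** By (10), the change of $X_U$ has rank at most three. Its entries are polynomials in $h$ of bounded degree, divided by $D(h)=(1-\kappa h)q'(h)$. In case (d) this uses (15). Hence the change of $M$ has rank at most six. Expanding in its minors gives
$$\det M(h)=P(h)/D(h)^{12},$$
where the degree of the polynomial $P$ is bounded by an absolute constant.

The function $D$ varies by a factor of at most two on $[0,h_0]$. Equivalence of norms on polynomials of bounded degree therefore yields
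$$\int_{h_0/2}^{h_0}(\det M(h))^2\,dh\ge c_0h_0\,(\det M(0))^2 .$$
Integrate these pointwise estimates over $E$. For the weighted versions, note that $\delta$ is fixed, and that $\beta$ changes by a factor of at most two in cases (a)–(c). ∎

Put $\nu=\delta^{-1/2}\mu$. Deformation (d) shows that states with small $\beta$ are rare.

**Lemma 4.3.** *We have $\nu(\mathcal R_R)\le R^C$, and $\nu(\mathcal R_R\cap\{\beta<\beta_0\})\le R^C\beta_0$ for all $\beta_0>0$.*

*Proof.* Lemma 2.2 and (12) give $\mu(\mathcal R_R)\le2R^2$. The shift $\delta\mapsto\delta+h$ preserves $X$ and the type, and it moves $z$ by $-h\rho$. It does not decrease $\delta^{N-|I|}$. Lemma 2.5 with $u=\delta$ and $h_0=R^{-C}$ gives
$$\mu(\mathcal R_R\cap\{\delta<\eta\})\le R^C\eta.$$
This implies the first claim.

The second claim is then immediate for $\beta_0>1/(8R)$. For smaller $\beta_0$, Lemma 4.2(d) bounds the measure by $C(\beta_0/h_0)\,\nu(\mathcal R_{2R})$. ∎

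### 4.3 Polynomial Length of the Path

**Lemma 4.4.** *The expected number of $R$-regular starting corners is at most $R^C$.*

*Proof.* Suppose that $\beta=0$ at a corner. Then $\rho=w$ by (9), and $(x-(\delta-\delta')y,\,y,\,\delta')$ is an optimal triple for all $0<\delta'<\delta$. So only the last starting corner can have $\beta=0$. Near each of the other regular ones, both segments lie in $\mathcal R_R$.

We estimate six margins, in three pairs. The first two are
$$\min_{j\in J}|x_j|\qquad\text{and}\qquad|I|\min_{i\in I}|\hat y_i|.$$
Lemma 4.3 gives $\int_{\mathcal R_{2R}}\beta^{-1/2}d\nu\le R^C$. So for either of these margins $u$, deformation (b) and Lemma 2.5 yield
$$\nu[\beta^{-1/2};\mathcal R_R,u<\eta]\le R^C\eta . \tag{16}$$

The next two are $1-\|X_{U^c}^\top\rho\|_\infty$ and $1-\|X_{U^c}^\top w\|_\infty$. For these, deformation (a) and $\beta<R$ give
$$\nu[\beta^{1/2};\mathcal R_R,u<\eta]\le R^C\eta . \tag{17}$$

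The last two are $1-\|c_{U\setminus I}\|_\infty$ and $1-\|d_{U\setminus J}\|_\infty$. Deformation (c) maps into $\mathcal R_{2R}\cap\{\beta<2\beta_0\}$, whose $\nu$-measure is at most $R^C\beta_0$. This cancels the factor $\beta_0$ in $h_0$, so
$$\nu(\mathcal R_R\cap\{\beta_0\le\beta<2\beta_0,\ u<\eta\})\le R^C\eta .$$
Multiplying by $\sqrt{2\beta_0}$ and summing over dyadic $\beta_0<R$ shows that (17) holds for these margins too.

At each corner, one gap is a variable, $|x_j|$ or $|y_i|$, and is covered by (16). The other gap is a slack and is covered by (17). Divide the corners into four classes according to which of the four slack margins applies.

In each class, the two weights with respect to $\mu$ have product $1/\delta$. At row corners, $f_Pf_D\le N/(\delta\tau)\le R^3/\delta$. At column corners, $f_Pf_D=1\le R^2/\delta$. Lemma 2.4 with $\Lambda=R^3$ now bounds the expected size of each class by $R^C$. ∎

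**Theorem 4.5.** *In Model II, let $0<\varepsilon\le1/2$. With probability at least $1-\varepsilon$, the number of iterations on the entire path of (DS$_\delta$) satisfies*
$$T\le\left(\frac{N\log(3n)}{\sigma\varepsilon}\right)^{C}.$$
*If $n\ge2N$, then also*
$$\mathbb E\,T\le\left(\frac{N\log(3n)}{\sigma}\right)^{C}.$$

*Proof.* For the first claim, call a quantity *polynomial* if it is bounded by a fixed power of $N\log(3n)/(\sigma\varepsilon)$. By Lemma 4.4 and Markov's inequality, it suffices to show that, with probability at least $1-\varepsilon/2$, all corners are $R$-regular for a polynomial $R$.

Let $B$ be the leading square block of $X$, of order $\min(N,n)$. By (1) and Gaussian tail bounds, $\|B^{-1}\|$, $\|z\|$ and $\max_j\|X_j\|$ are polynomial with probability at least $1-\varepsilon/4$. If $n\ge N$, then (9) gives $\|w\|,\|\rho\|\le\sqrt N\|B^{-1}\|$, as required.

Suppose that $n<N$. Then $\|A^{-1}\|\le\|B^{-1}\|^2$ and $\|w\|^2\le\tau\le n\|A^{-1}\|$. So $\|w\|$ and $t$ are polynomial. Let $x^*=A^{-1}b$. Given $X$, each $x_j^*$ is Gaussian with variance $\sigma^2(A^{-1})_{jj}\ge\sigma^2/\|X_j\|^2$. Hence $1/\min_j|x_j^*|$ is polynomial outside a further event of probability $\varepsilon/4$.

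At a corner, $|J_P|<|I_P|\le n$, so some entry of $x$ vanishes. Therefore
$$\min_j|x_j^*|\le\|x-x^*\|\le\delta\sqrt n\,\|A^{-1}\|.$$
Thus $1/\delta$ is polynomial, and so is $\|\rho\|$. This proves the first claim.

Now let $n\ge2N$. Counting types gives $T\le\min(9^n,(3n)^{2N})$ almost surely. With probability at least $1-(3n)^{-2N}$, the vector $z$ and all columns of $X$ have norm less than $R_0=C\sqrt{N\log(3n)}$.

Put $\eta=\sigma^2/(1000R_0)$, and fix an $(\eta/R_0)$-net of the unit sphere of $\mathbb R^N$ with at most $(3R_0/\eta)^N$ points. The probability that some point $\xi$ of the net has $\|X^\top\xi\|_\infty\le2\eta$ is at most
$$(3R_0/\eta)^N(2\eta/\sigma)^n\le(12R_0\eta/\sigma^2)^{n/2}\le9^{-n}.$$
Outside these two exceptional events, $\|X^\top\xi\|_\infty>\eta\|\xi\|$ for all $\xi\ne0$. By (9), all corners are then $R$-regular with $R=\max(N,1/\eta)$. Each exceptional event contributes at most one to $\mathbb E\,T$, and Lemma 4.4 completes the proof. ∎

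## 5 Applications and Examples

By Lemma 2.1, the primal and dual updates of $\ell_1$-Houdini each reduce to one linear system and one ratio test. An iteration with $|I_D|\le k$ therefore costs $O((m+n)k+k^3)$ arithmetic operations. It reads at most one new row and one new column of $A$. By Theorem 3.4, the exact path in Model I, up to the first point at which the support exceeds $k$, is computed with
$$(m+n)\operatorname{poly}(k,L)/\sigma$$
operations in expectation. For small $k$, this is sublinear in the size of $A$.

The next example shows that the dependence on $\sigma$ cannot be improved. It uses repeated folding, as in [3,9], in the form of the sawtooth approximation of a parabola [19].

**Proposition 5.1.** *For every $\ell\ge2$ there is an instance of Model I with $m,n=O(\ell)$ and $\sigma=2^{-\ell}\ell^{-C}$ such that $\mathbb P(T_{\ell+2}\ge2^\ell)\ge1/2$.*

*Proof.* Put $\theta=3-\delta$. Choose the unperturbed data so that the inequalities $Ax\ge b-\delta\mathbb 1$ read
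$$x_0\ge\theta,\qquad x_j\pm(x_{j-1}-2^{-j})+x_0\ge\theta\quad(1\le j\le\ell),$$
$$x_{\ell+1}-3x_0+\sum_{j=1}^\ell(1-2^{-j})x_j\ge\theta+2 .$$
After division by five, these data have entries in $[-1,1]$.

Let $\theta\in(0,1)$ be an odd multiple of $2^{-\ell-1}$. Set
$$x_0=\theta,\qquad x_j=|x_{j-1}-2^{-j}|,\qquad\epsilon_j=\operatorname{sign}(x_{j-1}-2^{-j})\qquad(1\le j\le\ell),$$
and choose $x_{\ell+1}$ to make the last inequality tight. Exactly $\ell+2$ rows are active. All variables and all inactive slacks, including those of $Ax\le b+\delta\mathbb 1$, are at least $2^{-\ell-1}$.

On the active rows put $y=-\pi$, where $\pi_{\ell+1}=1$, $\pi_\ell=2^{-\ell}$ and
$$\pi_j=2^{-j}+\epsilon_{j+1}\pi_{j+1}\quad(1\le j<\ell),\qquad\pi_0=4-\sum_{j=1}^\ell\pi_j+\epsilon_1\pi_1 .$$
Induction gives $2^{-\ell}\le\pi_j\le2^{1-j}-2^{-\ell}$ for $1\le j\le\ell$, and hence $\pi_0\ge1$. Since $-A^\top y=\mathbb 1$, we obtain an optimal triple whose margins are all at least $2^{-\ell-1}$.

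The signs $\epsilon_j$ determine $\theta$, so the $2^\ell$ choices of $\theta$ give different primal types. Each matrix $M$ is triangular with unit diagonal, and forward substitution shows that the entries of $M^{-1}$ are $O(\ell^2)$. All these types therefore remain optimal, at their respective values of $\delta$, under entrywise perturbations of size $2^{-\ell}\ell^{-C}$. After increasing $C$, the Gaussian perturbation is this small with probability at least $1/2$. ∎

Consequently, no bound of the form $\operatorname{poly}(k,L)\,\sigma^{-\alpha}$ with $\alpha<1$ holds in Model I.

## 6 Extensions and Conclusion

Under small perturbations, the work of $\ell_1$-Houdini is governed by the sparsity along the path, and the complete path of the Dantzig selector has polynomial length. Both results concern the exact path of the perturbed instance. Theorem 3.4 counts the sparse iterations; it does not assert that the path stays sparse.

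We do not know whether the exponent $7/4$ is optimal. The exponent in Theorem 4.5 is large, and we have not tried to reduce it. Sparse linear discriminant analysis and the CLIME estimator also lead to (P$_\delta$) with a Gram matrix, but their right-hand sides are not of the form $X^\top z$, so Theorem 4.5 does not cover them. The counting argument of Section 2 needs only general position, so the main task for these problems is to find suitable deformations.

## Appendix A: Gaussian Measure of an Interval

**Lemma A.1.** *For $\alpha\in\mathbb R$, $\varsigma,\theta>0$ and $L\ge1$, the function $H$ of Section 3.2 satisfies*
$$\varsigma|\partial_\alpha H|+\varsigma|\partial_\varsigma H|+\min(\varsigma,\theta)|\partial_\theta H|\le C(LH+e^{-L}).$$

*Proof.* Write the event in the definition of $H$ as $E=\{z_1\le Z\le z_2\}$, where $z_2-z_1=2\theta/\varsigma$. Let $P=e^{-H}$, and let $\phi$ be the standard Gaussian density. The three terms equal
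$$|\mathbb E[Z\mid E]|,\qquad|\mathbb E[Z^2-1\mid E]|,\qquad\min\left(1,\frac{z_2-z_1}2\right)\frac{\phi(z_1)+\phi(z_2)}P .$$

Suppose that $P\le1/2$. Since $\phi(z_i)\le P/(z_2-z_1)+\int_{z_1}^{z_2}|\phi'|$, each term is at most $C\,\mathbb E[1+Z^2\mid E]$. Jensen's inequality and $\mathbb E[e^{Z^2/4}\mid E]\le\sqrt2/P$ bound this by $CH$.

Suppose that $P>1/2$. We have $\mathbb EZ=\mathbb E(Z^2-1)=0$ and $\phi(z_1)+\phi(z_2)\le\mathbb E[|Z|;E^c]$. So each term is at most
$$C\,\mathbb E[1+Z^2;E^c]\le C(1+4L)(1-P)+C\,\mathbb E[1+Z^2;Z^2>4L]\le C(LH+e^{-L}).\qquad\blacksquare$$
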